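# A Short Derivation of the Nearest Generalized Doubly Stochastic Matrix with Two Moments Preserved

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a real $n\times n$ matrix with $n\ge 3$. We give a short proof of the result of Glunt, Hayden and Reams describing the real matrices closest to $T$, in Frobenius norm, that have all row and column sums equal to $1$ and share the first two moments of $T$. The admissible matrices are written in terms of independent parameters, and the Cauchy–Schwarz inequality then leaves a convex function of one variable to be minimized. This shows that a closest matrix always exists and gives all of them by a single formula, without Lagrange multipliers.

*Key words* generalized doubly stochastic, moments, nearest matrix, Frobenius norm, bilinear constraint.

*MSC* 15B51, 65K05, 90C26

## 1 Introduction

Write $\mathbf e=(1,\dots,1)^\top$ and $\mathbf e_1=(1,0,\dots,0)^\top$ for vectors in $\mathbb R^n$. Call $A\in\mathbb R^{n\times n}$ *generalized doubly stochastic* when $A\mathbf e=A^\top\mathbf e=\mathbf e$; negative entries are allowed. The number $\mathbf e_1^\top A^k\mathbf e_1$ is the $k$th *moment* of $A$. A matrix $T=(t_{ij})\in\mathbb R^{n\times n}$ is fixed throughout, and $A$ is called $M_k$ when its $k$th moment equals that of $T$. Matrices carry the Frobenius norm and vectors the Euclidean norm. We assume $n\ge3$, leaving the trivial sizes $n=1,2$ to a closing remark.

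The problem is to find the generalized doubly stochastic, $M_1$ and $M_2$ matrices closest to $T$. It originates in the approximation of large linear networks [6]. The version without moments is solved in [7] and [10], and versions with one moment are treated in [1] and [7]. For matrix nearness problems in general, see [9] and [12].

Glunt, Hayden and Reams [8, Corollary 6] reduced the two-moment problem to minimizing $\|\mathbf x-\mathbf c\|^2+\|\mathbf y-\mathbf d\|^2$ subject to $\mathbf x^\top\mathbf y=r$. From the Kuhn–Tucker conditions they obtained a quartic equation and a list of candidates to be compared, without settling existence. The same vector problem was considered by Elser [5] and solved completely by Bauschke, Krishan Lal and Wang, in [3] for $r\neq0$ and in [2] for $r=0$. The proof in [3] establishes existence, applies the multiplier rule, locates the multiplier, and compares critical points in the degenerate cases. The general theory of one quadratic constraint [11] also works through a multiplier, with separate treatment of the singular case.

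Our proof extends to the second moment the method that [8] uses for the linear conditions: parametrize the admissible matrices and read off the closest. With $s=\|\mathbf x\|^2+\|\mathbf y\|^2$ as a parameter, the single chain of inequalities (5) gives existence, global optimality and all minimizers, for every $r$, $\mathbf c$ and $\mathbf d$. This is Corollary 4, the main result. It needs no multiplier rule, constraint qualification or comparison of critical points. Corollary 5 converts the answer into the formulas of [8].

The ingredients have precedents. Section 2 is the block reduction of [8], written with projectors in place of Householder matrices. The passage to $\mathbf x\pm\mathbf y$ and the use of Cauchy–Schwarz occur in [3, Propositions 3.2 and 3.3], where the latter serves to prove existence. That a quadratic problem can become convex in squared variables is the "hidden convexity" of Ben-Tal and Teboulle [4]. The vector formulas in Corollary 5 are known from [2], [3] and [8]. What is offered here is the shorter proof.

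## 2 The closest matrix when one moment is preserved

Put

$$J=\tfrac1n\mathbf e\mathbf e^\top,\qquad \alpha=\sqrt{1-\tfrac1n},\qquad \mathbf u=\tfrac1\alpha\left(\mathbf e_1-\tfrac1n\mathbf e\right),\qquad P=I-J-\mathbf u\mathbf u^\top .$$

Then $\mathbf u$ is a unit vector orthogonal to $\mathbf e$, and $P$ is the orthogonal projector onto $V=\{\mathbf e,\mathbf u\}^\perp$. Since $n\ge3$, we have $V\ne\{\mathbf 0\}$. From $T$ we form

$$\mathbf c=PT\mathbf u,\qquad \mathbf d=PT^\top\mathbf u,\qquad a_0=\frac{nt_{11}-1}{n-1},\qquad r=\frac{n\,\mathbf e_1^\top T^2\mathbf e_1-1}{n-1}-a_0^2 .$$

**Theorem 1** *The generalized doubly stochastic matrices are exactly the matrices*

$$A=J+a\,\mathbf u\mathbf u^\top+\mathbf x\mathbf u^\top+\mathbf u\mathbf y^\top+B,\qquad a\in\mathbb R,\quad \mathbf x,\mathbf y\in V,\quad B=PBP. \tag{1}$$

*Such a matrix is $M_1$ if and only if $a=a_0$. In that case it is $M_2$ if and only if $\mathbf x^\top\mathbf y=r$.*

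**Proof** Every matrix (1) satisfies $A\mathbf e=A^\top\mathbf e=\mathbf e$. Conversely, these equations give $AJ=JA=J$, so $A=J+(I-J)A(I-J)$, and substituting $I-J=\mathbf u\mathbf u^\top+P$ gives (1). Since $\mathbf e_1=\frac1n\mathbf e+\alpha\mathbf u$,

$$A\mathbf e_1=\tfrac1n\mathbf e+\alpha(a\mathbf u+\mathbf x),\qquad A^\top\mathbf e_1=\tfrac1n\mathbf e+\alpha(a\mathbf u+\mathbf y).$$

The first two moments of $A$ are therefore $\frac1n+\alpha^2a$ and $\frac1n+\alpha^2(a^2+\mathbf x^\top\mathbf y)$. Equating them with those of $T$ gives the two conditions. ■

The distance to $T$ splits along the same decomposition.

**Corollary 2** *There is a number $\gamma$, depending only on $T$, such that every matrix (1) with $a=a_0$ satisfies*

$$\|A-T\|^2=\gamma+\|\mathbf x-\mathbf c\|^2+\|\mathbf y-\mathbf d\|^2+\|B-PTP\|^2. \tag{2}$$

*Hence the unique closest generalized doubly stochastic and $M_1$ matrix to $T$ is given by $a=a_0$, $\mathbf x=\mathbf c$, $\mathbf y=\mathbf d$ and $B=PTP$.*

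**Proof** The nine matrices $E(A-T)F$ with $E,F\in\{J,\mathbf u\mathbf u^\top,P\}$ add up to $A-T$ and are mutually orthogonal in the trace inner product. Three of them are $(\mathbf x-\mathbf c)\mathbf u^\top$, $\mathbf u(\mathbf y-\mathbf d)^\top$ and $B-PTP$. The other six depend only on $T$, because $AJ=JA=J$ and $\mathbf u^\top A\mathbf u=a_0$. ■

## 3 The closest matrices when two moments are preserved

The condition $\mathbf x^\top\mathbf y=r$ ties together the lengths of $\mathbf x+\mathbf y$ and $\mathbf x-\mathbf y$, but leaves their directions free.

**Theorem 3** *Vectors $\mathbf x,\mathbf y\in V$ satisfy $\mathbf x^\top\mathbf y=r$ if and only if*

$$\mathbf x+\mathbf y=\sqrt{s+2r}\;\mathbf v,\qquad \mathbf x-\mathbf y=\sqrt{s-2r}\;\mathbf w \tag{3}$$

*for some $s\ge2|r|$ and some unit vectors $\mathbf v,\mathbf w\in V$. In that case $s=\|\mathbf x\|^2+\|\mathbf y\|^2$.*

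**Proof** As $V\neq\{\mathbf 0\}$, unit vectors satisfying (3) exist exactly when $\|\mathbf x\pm\mathbf y\|^2=s\pm2r$ for both signs. Adding and subtracting, these two equations are equivalent to $\|\mathbf x\|^2+\|\mathbf y\|^2=s$ and $\mathbf x^\top\mathbf y=r$. They also force $s\ge2|r|$. ■

Now let $p=\|\mathbf c+\mathbf d\|$, $q=\|\mathbf c-\mathbf d\|$ and

$$\varphi(s)=s-p\sqrt{s+2r}-q\sqrt{s-2r},\qquad s\ge2|r| .$$

This function is continuous and tends to $+\infty$ with $s$. It is strictly convex unless $p=q=0$, when $\varphi(s)=s$. So it has exactly one minimizer, which we call $s_*$.

**Corollary 4** *Let $n\geq 3$ and $T\in\mathbb R^{n\times n}$. Among the generalized doubly stochastic, $M_1$ and $M_2$ matrices there is one closest to $T$. The closest ones are exactly the matrices*

$$A=J+a_0\mathbf u\mathbf u^\top+\mathbf x\mathbf u^\top+\mathbf u\mathbf y^\top+PTP, \tag{4}$$

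*where $\mathbf x,\mathbf y$ are given by (3) with $s=s_*$ and with any unit vectors $\mathbf v,\mathbf w\in V$ such that $\mathbf c+\mathbf d=p\mathbf v$ and $\mathbf c-\mathbf d=q\mathbf w$.*

**Proof** By Theorems 1 and 3 and equation (2), we must take $B=PTP$ and minimize $\|\mathbf x-\mathbf c\|^2+\|\mathbf y-\mathbf d\|^2$ over the pairs (3). For these pairs, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\|\mathbf x-\mathbf c\|^2+\|\mathbf y-\mathbf d\|^2-\|\mathbf c\|^2-\|\mathbf d\|^2&=s-(\mathbf c+\mathbf d)^\top(\mathbf x+\mathbf y)-(\mathbf c-\mathbf d)^\top(\mathbf x-\mathbf y)\\ &\ge\varphi(s)\ \ge\ \varphi(s_*).\end{aligned} \tag{5}$$

Equality holds throughout exactly when $s=s_*$ and the unit vectors in (3) can be taken with $\mathbf c+\mathbf d=p\mathbf v$ and $\mathbf c-\mathbf d=q\mathbf w$. (A unit vector whose coefficient in (3) vanishes may be changed freely.) Such unit vectors exist because $\mathbf c\pm\mathbf d\in V\ne\{\mathbf 0\}$, so the bound is attained. ■

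This solves the problem. The formulas of [8] come from evaluating $s_*$.

**Corollary 5** *The pairs $\mathbf x,\mathbf y$ in Corollary 4 are as follows.*

*(i) If $\mathbf d\ne\pm\mathbf c$, there is just one pair,*

$$\mathbf x=\frac{\mathbf c-\mu\mathbf d}{1-\mu^2},\qquad \mathbf y=\frac{\mathbf d-\mu\mathbf c}{1-\mu^2},$$

*where $\mu$ is the unique root in $(-1,1)$ of*

$$(1-\mu^2)^2r=(1+\mu^2)\,\mathbf c^\top\mathbf d-\mu\left(\|\mathbf c\|^2+\|\mathbf d\|^2\right). \tag{6}$$

*(ii) Let $\mathbf d=\varepsilon\mathbf c$ with $\varepsilon=\pm1$. If $\|\mathbf c\|^2\ge4\varepsilon r$, the pairs are*

$$\mathbf x=\tfrac12\mathbf c+\mathbf z,\qquad \mathbf y=\varepsilon\left(\tfrac12\mathbf c-\mathbf z\right),\qquad \mathbf z\in V,\quad\|\mathbf z\|^2=\tfrac14\|\mathbf c\|^2-\varepsilon r .$$

*Otherwise they are $\mathbf x=\varepsilon\mathbf y=\sqrt{\varepsilon r}\;\mathbf v$, where $\mathbf v\in V$ is any unit vector with $\mathbf c=\|\mathbf c\|\mathbf v$.*

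**Proof** Write $\sigma=\sqrt{s_*+2r}$ and $\tau=\sqrt{s_*-2r}$, so that $\sigma^2-\tau^2=4r$.

(i) Here $p,q>0$, so $\varphi'(s)\to-\infty$ as $s\downarrow2|r|$. Thus $s_*>2|r|$ and $\varphi'(s_*)=0$, that is, $p/\sigma+q/\tau=2$. We may therefore write $p/\sigma=1+\mu$ and $q/\tau=1-\mu$ with $|\mu|<1$. Then (3) reads $\mathbf x\pm\mathbf y=(\mathbf c\pm\mathbf d)/(1\pm\mu)$, which gives the stated pair. The relation $\sigma^2-\tau^2=4r$ becomes

$$\frac{p^2}{(1+\mu)^2}-\frac{q^2}{(1-\mu)^2}=4r .$$

The left side is strictly decreasing on $(-1,1)$, so there is no other solution in that interval. Clearing denominators gives (6).

(ii) Changing the signs of $\mathbf y$, $\mathbf d$ and $r$ interchanges the two equations (3) and leaves $\varphi$ unchanged, so we may take $\varepsilon=1$. Then $p=2\|\mathbf c\|$, $q=0$, the unit vector $\mathbf w$ is arbitrary, and

$$\varphi(s)=\left(\sqrt{s+2r}-\|\mathbf c\|\right)^2-\|\mathbf c\|^2-2r .$$

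Since $s+2r$ ranges over $[\max(0,4r),\infty)$, we get $\sigma^2=\max(\|\mathbf c\|^2,4r)$. If $\|\mathbf c\|^2\ge4r$, then (3) says that $\mathbf x+\mathbf y=\mathbf c$ and $\|\mathbf x-\mathbf y\|^2=\|\mathbf c\|^2-4r$. Otherwise $\tau=0$ and $\mathbf x=\mathbf y=\sqrt r\,\mathbf v$. ■

**Remark (the coordinates of [8])** The result in [8] is stated for any orthogonal $Q$ whose last column is $\mathbf e/\sqrt n$ and whose last two columns have $\mathbf e_1$ in their span. Such a matrix has the form $Q=[\,U\ \ \pm\mathbf u\ \ \mathbf e/\sqrt n\,]$, where the columns of $U$ are an orthonormal basis of $V$. For the matrix (4),

$$Q^\top AQ=\begin{bmatrix}U^\top TU&\pm U^\top\mathbf x&\mathbf 0\\ \pm\mathbf y^\top U&a_0&0\\ \mathbf 0^\top&0&1\end{bmatrix}.$$

In the notation of [8] we have $\beta^2=1/n$, $T_1=U^\top TU$, $\mathbf t_2=\pm U^\top\mathbf c$, $\mathbf t_3=\pm U^\top\mathbf d$ and $(t_{11}-\beta^2)/\alpha^2=a_0$, and $r$ is the same number as here. As $\pm U^\top$ maps $V$ isometrically onto $\mathbb R^{n-2}$, Corollaries 4 and 5 give [8, Corollary 6] together with the three cases in its proof.

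Two details differ. Where Cases 2 and 3 of [8] report no minimum, they exclude only the multipliers $\pm1$; a minimum still exists and is given by the last sentence of Corollary 5. Also, the vector $\mathbf y$ printed in Case 3 needs the opposite sign, since the printed pair has inner product $-r$.

**Remark (small sizes)** For $n\le2$ there is at most one admissible matrix, so nothing has to be minimized. If $n=1$, the only candidate is $(1)$, which is admissible exactly when $T=(1)$. If $n=2$, the only generalized doubly stochastic and $M_1$ matrix has diagonal entries $t_{11}$ and off-diagonal entries $1-t_{11}$. It is $M_2$ exactly when $t_{12}t_{21}=(1-t_{11})^2$.
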